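# Convergence of an Interior Point Algorithm for Continuous Minimax: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Rustem, Žaković and Parpas state that, for a fixed barrier parameter, the interior point steps of their continuous minimax algorithm lead to a solution of the perturbed optimality conditions. They assume smooth data, bounded and uniformly positive definite Hessian approximations, regular constraints, a compact level set, and eventual descent with a fixed penalty. We show that the statement is false for the algorithm as printed. We give a short proof of its conclusion under the same assumptions and one further condition on the maximizers at trial points. This condition is weaker than an inequality used in the original proof, and it holds if the maximizer is unique throughout the level set. It is not needed for a modified iteration, which computes the direction from all stored maximizers, truncates the line search, and stores a maximizer at the last rejected trial point.

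**Keywords** Continuous minimax · Interior point methods · Armijo rule · Global convergence

## 1 Formulation of the Problem

In [1], Rustem, Žaković and Parpas analyze an interior point algorithm for

$$\min_x\max_{y\in Y}\{f(x,y)\mid g(x)=0,\ x\ge 0\},\tag{1}$$

where $x\in\mathbb R^n$ and $Y$ is a compact subset of a Euclidean space. Their main result [1, Theorem 2.2] says that, for fixed $\mu>0$, the inner iteration reaches a first-order point of the barrier problem

$$\min_{x>0}\max_{y\in Y}\Big\{f(x,y)-\mu\sum_{i=1}^n\log x^i\ \Big|\ g(x)=0\Big\}.\tag{2}$$

Our aim is a simpler proof. We do not prove the statement literally as printed, because it is false (Example 2.1). We prove its conclusion in the following cases, none of which requires convexity or a finite $Y$:

- for the original iteration, under a weak form of the inequality that [1] takes from its incorrect Lemma 2.7 (Theorem 2.1);
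- for the original iteration, when the maximizers at each point of the level set have a common gradient (Corollary 2.1);
- for a modified iteration, with no condition on the maximizers (Theorem 2.2).

Remark 2.2 treats a second possible reading of the printed algorithm.

The analysis in [1] follows that of Yamashita [2] and Akrotirianakis and Rustem [3] for smooth problems; for finite $Y$, see [4]. We keep the usual Armijo argument and their observation that the dual step eventually equals one. The proof is shortened in three places. The direction is bounded directly from the descent inequality, with no estimate of the Newton matrix. One Taylor expansion covers every choice of subgradient. One identity yields all three optimality conditions. No lemma of [1–3] is used.

Stalling of descent methods at a kink is a classical phenomenon [5]; see also [6, 7]. The ingredients of our modified iteration are also known. Its direction is that of Pshenichnyi's linearization method (see [8], and [9] for continuous minimax). Storing a maximizer from a rejected trial point follows Panier and Tits [10] and Zhou and Tits [11]. The accompanying compactness argument is that of exchange methods [12].

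We write

$$\Phi(x)=\max_{y\in Y}f(x,y),\qquad \hat Y(x)=\{y\in Y\mid f(x,y)=\Phi(x)\},$$

$$\partial\Phi(x)=\operatorname{conv}\{\nabla_xf(x,y)\mid y\in\hat Y(x)\}.$$

For a penalty parameter $c\ge0$, the augmented objective and the merit function are

$$P(x,y)=f(x,y)+\frac c2\|g(x)\|^2-\mu\sum_{i=1}^n\log x^i,\qquad \Psi(x)=\max_{y\in Y}P(x,y).$$

Let $w=(x,\lambda,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The perturbed optimality conditions require $x>0$ and

$$F(w;v):=\big(v-z-\nabla g(x)^T\lambda,\ \ g(x),\ \ Xz-\mu e\big)=0\quad\text{for some }v\in\partial\Phi(x).\tag{3}$$

Eliminating $z$ gives the first-order conditions of (2).

The algorithm has parameters $\gamma,\theta,\rho\in(0,1)$ and $\eta>0$, and box constants with $0<m/2<1<2M$. Iteration $k$ starts from $w_k$ with $x_k,z_k>0$, a symmetric matrix $H_k$, and a finite set $Y_k\subset Y$ containing a maximizer at $x_k$. Put $g_k=g(x_k)$ and $\nabla g_k=\nabla g(x_k)$.

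**Inner Iteration**

**Step 1:** *Direction.* Choose weights $\beta_k^y\ge0$ with sum one on $Y_k\cap\hat Y(x_k)$. Put $v_k(x)=\sum_y\beta_k^y\nabla_xf(x,y)$ and $v_k=v_k(x_k)$. Solve the Newton system

$$\begin{aligned}
H_k\Delta x_k+v_k-z_k^+-\nabla g_k^T\lambda_k^+&=0,\\
\nabla g_k\Delta x_k+g_k&=0,\\
Z_k\Delta x_k+X_kz_k^+-\mu e&=0
\end{aligned}\tag{4}$$

for $(\Delta x_k,\lambda_k^+,z_k^+)$. Set $D_k=\sum_y\beta_k^y\nabla_xP(x_k,y)^T\Delta x_k$.

**Step 2:** *Primal step.* Let $\hat\alpha_k$ be the largest $t\le1$ with $x_k+t\Delta x_k\ge(1-\gamma)x_k$. Let $\alpha_k$ be the first of the trial steps $t=\hat\alpha_k,\theta\hat\alpha_k,\theta^2\hat\alpha_k,\dots$ for which

$$\Psi(x_k+t\Delta x_k)-\Psi(x_k)\le\rho tD_k.\tag{5}$$

Set $x_{k+1}=x_k+\alpha_k\Delta x_k$.

**Step 3:** *Dual step.* Let $(\lambda_{k+1},z_{k+1})$ be the last point on the segment from $(\lambda_k,z_k)$ to $(\lambda_k^+,z_k^+)$ such that, for every $i$,

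$$\min\{\tfrac12m\mu,\ x_{k+1}^iz_k^i\}\le x_{k+1}^iz_{k+1}^i\le\max\{2M\mu,\ x_{k+1}^iz_k^i\}.\tag{6}$$

**Step 4:** *Update and test.* Form $Y_{k+1}$ by adding a maximizer at $x_{k+1}$ to $Y_k$. Stop if $r_k:=\|F(w_{k+1};v_k(x_{k+1}))\|\le\eta\mu$.

Step 1 includes both rules for the weights given in [1]. There the stopping test precedes the choice of new weights, so we evaluate it with the latest ones.

The algorithm of [1] may also increase $c$. It switches to a semi-infinite programming step in three situations: its descent test fails while $\|g_k\|^2\le\epsilon_g$; the ratio $\|x_{k+1}\|/\|x_k\|$ is at most a small tolerance $\epsilon_{tol}$; or the new maximizer already lies in $Y_k$. Such a step solves a discretization of (1), without the barrier, and is analyzed separately in [1]. Like the proof of [1, Theorem 2.2], we consider runs that eventually consist of interior point steps with $c$ and $\mu$ fixed.

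## 2 Convergence Results

After discarding finitely many iterations and renumbering, we assume the following.

- **(A1)** $f$ and $g$ are twice continuously differentiable.
- **(A2)** The $H_k$ are bounded, and $H_k\succeq\sigma I$ for some $\sigma>0$.
- **(A3)** System (4) is always solvable, and $\nabla g$ has full row rank at the accumulation points of $\{x_k\}$.
- **(A4)** Only interior point steps are taken, $c$ is fixed, and $D_k\le-\Delta x_k^TH_k\Delta x_k$.
- **(A5)** The set $S=\{x>0\mid\Psi(x)\le\Psi(x_0)\}$ is compact.

These are hypotheses (i)–(iv) of [1, Theorem 2.1], together with the uniform bound, rank condition and compactness used in the proofs there. We take the rank condition at accumulation points and use it only to bound the multipliers. The further requirement $\|g_k\|^2\notin(0,\epsilon_g)$ of [1] is not needed.

Throughout, we examine the run with the stopping test switched off. We say that the inner iteration *converges* if

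> every line search ends, $\{w_k\}$ is bounded, $r_k\to0$, and every accumulation point of $\{w_k\}$ satisfies (3).

The stopping test is then met after finitely many iterations, for every $\eta>0$. This covers both the termination and the subsequential convergence asserted in [1, Theorem 2.2] and its proof.

We begin with the bounds.

**Lemma 2.1** *Under (A1)–(A5), $x_k\in S$, the sequences $\{\Delta x_k\}$ and $\{z_k\}$ are bounded, $a:=\inf_k\hat\alpha_k>0$, and $\sum_k\alpha_k|D_k|<\infty$.*

*Proof* By (5) and (A4), iteration $k$ lowers $\Psi$ by at least $\rho\alpha_k|D_k|$. Hence $x_k\in S$ and the sum is finite. With $G=\max_{S\times Y}\|\nabla_xP\|$, we have

$$\sigma\|\Delta x_k\|^2\le|D_k|\le G\|\Delta x_k\|,\tag{7}$$

so $\|\Delta x_k\|\le G/\sigma$. All coordinates on $S$ are at least some $\xi>0$, and therefore $a>0$. Finally, (6) gives $0<z_{k+1}^i\le\max\{2M\mu/\xi,\ z_k^i\}$. □

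Next we determine why a short step can be rejected. For $y\in Y$ and $t>0$, define

$$E_k(y,t)=\frac{f(x_k,y)-\Phi(x_k)}{t}+\big(\nabla_xf(x_k,y)-v_k\big)^T\Delta x_k.$$

Thus $tE_k(y,t)$ is the amount by which the linearization of $f(\cdot,y)$ at $x_k$, evaluated at $x_k+t\Delta x_k$, exceeds the predicted value $\Phi(x_k)+tv_k^T\Delta x_k$.

**Lemma 2.2** *Under (A1)–(A5), there is $\tau>0$, independent of $k$, such that every rejected trial step $t\le\tau$ satisfies*

$$E_k(y,t)>\tfrac12(1-\rho)|D_k|\qquad\text{for all }y\in\hat Y(x_k+t\Delta x_k).$$

*Proof* By Lemma 2.1 and the choice of $\hat\alpha_k$, the segments $[x_k,x_k+\hat\alpha_k\Delta x_k]$ lie in one compact subset of $\{x>0\}$. Let $2L>0$ bound $\|\nabla_x^2P\|$ there, for all $y\in Y$. For a maximizer $y$ at the trial point, Taylor's theorem gives

$$\Psi(x_k+t\Delta x_k)=P(x_k+t\Delta x_k,y)\le\Psi(x_k)+t\big(D_k+E_k(y,t)\big)+Lt^2\|\Delta x_k\|^2.$$

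If (5) fails, this and (7) imply $E_k(y,t)>(1-\rho-Lt/\sigma)|D_k|$. Take $\tau=(1-\rho)\sigma/(2L)$. □

The last lemma reduces convergence to $\Delta x_k\to0$. Put

$$\varepsilon_k=\sum_y\beta_k^y\big(\Phi(x_k)-f(x_k,y)\big)\ge0.$$

This is zero for the weights of Step 1. It can be positive in Theorem 2.2, where the weights range over all of $Y_k$.

**Lemma 2.3** *Under (A1)–(A5), suppose that every line search ends, $\Delta x_k\to0$ and $\varepsilon_k\to0$. Then the inner iteration converges.*

*Proof* System (4) says that

$$F(x_k,\lambda_k^+,z_k^+;v_k)=-\big(H_k\Delta x_k,\ \nabla g_k\Delta x_k,\ Z_k\Delta x_k\big),\tag{8}$$

and the right side tends to zero. The third component shows that $z_k^+$ is bounded. The first then bounds $\nabla g_k^T\lambda_k^+$, and hence $\lambda_k^+$ by (A3).

Since $x_{k+1}-x_k\to0$, we also have $X_{k+1}z_k^+\to\mu e$. As $m\mu/2<\mu<2M\mu$, rule (6) gives $(\lambda_{k+1},z_{k+1})=(\lambda_k^+,z_k^+)$ for large $k$. So $\{w_k\}$ is bounded, and $r_k\to0$ by (8) and uniform continuity.

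Let $w_{k+1}\to w_*$ along a subsequence, so that $x_k\to x_*\in S$. The $\beta_k$ are probability measures on the compact set $Y$. Along a further subsequence they converge weakly to a probability measure $\beta$, and then

$$v_k\to v_*:=\int\nabla_xf(x_*,y)\,d\beta,\qquad\int\big(\Phi(x_*)-f(x_*,y)\big)\,d\beta=\lim\varepsilon_k=0.$$

Thus $\beta$ is carried by $\hat Y(x_*)$, and $v_*$ lies in the compact convex set $\partial\Phi(x_*)$. By (8), $F(w_*;v_*)=0$. □

We can now prove the corrected form of [1, Theorem 2.2].

**Theorem 2.1** *Assume (A1)–(A5) and the following condition.*

**(E)** *There is a function $\omega$, independent of $k$, with $\omega(t)\to0$ as $t\downarrow0$, such that each trial point $x_k+t\Delta x_k$ has a maximizer $y$ with $E_k(y,t)\le\omega(t)$.*

*Then the inner iteration converges.*

*Proof* Given $\delta>0$, choose $\tau_\delta\in(0,\tau]$ with $\omega\le\frac12(1-\rho)\delta$ on $(0,\tau_\delta]$. If $|D_k|\ge\delta$, Lemma 2.2 shows that no trial step $t\le\tau_\delta$ is rejected, so

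$$\alpha_k\ge\min\{a,\theta\tau_\delta\}.$$

If $D_k=0$, then $\Delta x_k=0$ and the first trial is accepted. Hence every line search ends. Since $\sum_k\alpha_k|D_k|<\infty$, the inequality $|D_k|\ge\delta$ holds only finitely often. Thus $D_k\to0$, and $\Delta x_k\to0$ by (7). Lemma 2.3 applies. □

**Corollary 2.1** *Assume (A1)–(A5), and let $\partial\Phi(x)$ be a singleton for each $x\in S$, as it is when the maximizer is unique. Then the inner iteration converges.*

*Proof* Put $R=G/\sigma$. Let $\omega(t)$ be the supremum of $R\|\nabla_xf(x,y)-\nabla_xf(x,\bar y)\|$ over

$$x\in S,\qquad \|x'-x\|\le tR,\qquad y\in\hat Y(x'),\qquad \bar y\in\hat Y(x).$$

The first term of $E_k$ is nonpositive, so $E_k(y,t)\le\omega(t)$ for every maximizer at a trial point. As $t\downarrow0$, any accumulation point of such triples $(x,y,\bar y)$ has $y,\bar y\in\hat Y(x)$, so its two gradients agree. By compactness, $\omega(t)\to0$, and (E) holds. □

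**Remark 2.1** The proof in [1] identifies $v_k^T\Delta x_k$ with the largest slope over the known maximizers. With this identification, its inequality (21) says that $E_k(y,t)\le0$ for the maximizers at the trial point. That inequality is then used for steps up to a length independent of $k$, which is (E) with $\omega=0$ near zero.

In fact, (E) holds on every run for which the line searches end and $\Delta x_k\to0$, two claims made in [1] on the way to its theorem. To see this, note that $E_k\le2G\|\Delta x_k\|$. Take for $\omega(t)$ the supremum of this bound over the iterations that try a step at most $t$, or zero if there are none. So Theorem 2.1 covers every run on which the argument of [1] is valid.

The next example shows that (E) cannot simply be omitted.

**Example 2.1** Let $n=1$, $Y=[0,1]\times[0,2]$, and

$$f(x,y)=15y_1(x-1)+xy_2-\tfrac12y_2^2,\qquad g(x)=x-2.$$

Take $\mu=1$, $c=2$, $H_k=1$, $\theta=\frac12$, $\rho=\frac14$, $z_0=\frac12$, and $\eta,\epsilon_g,\epsilon_{tol}\in(0,1)$. For $0<x<1$ the unique maximizer is $(0,x)$. On $(0,2]$,

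$$\Psi(x)=15\max\{x-1,0\}+\psi(x),\qquad\psi(x)=\tfrac12x^2+(x-2)^2-\log x.$$

The derivative $\psi'$ is increasing, with $\psi'(\frac12)=-\frac92$ and $\psi'(1)=-2$. Put

$$a_k=4^{-k-1},\qquad u_k=\prod_{j\ge k}(1-a_j)^{-1}.$$

From $1/u_k\ge1-\sum_{j\ge k}a_j=1-\frac43a_k$ we obtain

$$1<u_k\le\tfrac32,\qquad u_k-1\le\tfrac43a_ku_k.\tag{9}$$

Start at $x_0=2-u_0$. We claim that $x_k=2-u_k$ and $z_k=\frac12$ for all $k$. If this holds at $k$, then (4) gives $\Delta x_k=u_k$ and $z_k^+=\frac12$, and $\hat\alpha_k=1$. A trial step $t$ has length $h=tu_k$.

- If $t\ge2a_k$, then by (9) at least a third of the step lies beyond $x=1$. Hence $\Psi$ increases by at least $5h-\frac92h>0$, and the step is rejected.
- If $t=a_k$, the trial point is $2-u_{k+1}<1$. Here $\Psi$ decreases by at least $2h$, while (5) asks for at most $\frac98h$. The step is accepted.

This proves the claim.

Assumptions (A1)–(A5) hold. In particular, $D_k\le-2u_k<-u_k^2$, and $\Psi$ tends to infinity at $0$ and at $\infty$. Also $|g_k|^2>1>\epsilon_g$, as [1] requires. The penalty is never increased and no switch occurs: the descent test holds strictly, $x_{k+1}/x_k>1$, and each maximizer $(0,x_{k+1})$ is new.

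However, $\|F\|\ge|g_k|>1>\eta\mu$ at every iterate, whichever subgradient is used in the test. The algorithm never stops, and $x_k$ tends to the infeasible point $1$.

**Remark 2.2** The switching test $\|x_{k+1}\|/\|x_k\|\le\epsilon_{tol}$ printed in [1] may have been meant as $\|x_{k+1}-x_k\|/\|x_k\|\le\epsilon_{tol}$. That test would interrupt Example 2.1. Under this reading, termination follows from Lemma 2.1 and (7) alone, since

$$\sum_k\|x_{k+1}-x_k\|^2\le\sigma^{-1}\sum_k\alpha_k|D_k|<\infty$$

and $\|x_k\|$ is bounded away from zero. Only finitely many interior point steps can therefore be completed without a switch. A run satisfying (A1)–(A5) whose line searches end must then stop with $r_k\le\eta\mu$. This says nothing about (3) for runs that keep switching.

Finally, we remove (E) by making two changes to the iteration.

**Step 1′:** Let $\Delta x_k$ solve the strictly convex problem

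$$\min_d\Big\{\max_{y\in Y_k}\big[f(x_k,y)+\nabla_xf(x_k,y)^Td\big]-\mu e^TX_k^{-1}d+\tfrac12d^T(H_k+X_k^{-1}Z_k)d\ \Big|\ \nabla g_kd+g_k=0\Big\}.$$

In epigraph form this is a finite quadratic program. Its optimality conditions are (4), with weights $\beta_k$ carried by the points of $Y_k$ that attain the inner maximum. Use these weights to define $v_k$ and $D_k$.

**Step 2′:** Proceed as in Step 2, but make at most $k+1$ trials, and put $\alpha_k=0$ if all are rejected. If any trial is rejected, also include in $Y_{k+1}$ a maximizer $y_k'$ at the last rejected trial point.

The point $y_k'$ is found while testing (5), so no extra maximization is needed. Lemmas 2.1–2.3 and their proofs apply unchanged.

**Theorem 2.2** *If the inner iteration with Steps 1′ and 2′ satisfies (A1)–(A5), then it converges.*

*Proof* The inner maximum in Step 1′ equals its $\beta_k$-average, which is $\Phi(x_k)-\varepsilon_k+v_k^T\Delta x_k$. Hence

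$$E_k(y,1)\le-\varepsilon_k\le0\qquad\text{for all }y\in Y_k.\tag{10}$$

Suppose that $|D_k|\ge\delta>0$ on an infinite set $K$. By Lemma 2.1, $\alpha_k\to0$ along $K$. After removing finitely many indices, each $k\in K$ has $\alpha_k<a$, and so has a last rejected step $t_k\le\max\{\alpha_k/\theta,\theta^k\}\le\tau$. The function $E_k(y,t)$ is nondecreasing in $t$. Lemma 2.2 and (10) therefore give, for $j<k$ in $K$,

$$E_k(y_k',1)>\tfrac12(1-\rho)\delta,\qquad E_k(y_j',1)\le0.$$

The functions $E_k(\cdot,1)$ are uniformly equicontinuous on $Y$, because $x_k\in S$ and $\Delta x_k$ is bounded. The points $y_k'$, $k\in K$, are thus pairwise separated by a fixed positive distance. This contradicts the compactness of $Y$.

Hence $D_k\to0$ and $\Delta x_k\to0$. Taking a maximizer at $x_k$ in (10) gives $\varepsilon_k\le2G\|\Delta x_k\|\to0$. Lemma 2.3 applies. □
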